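# The Oracle Complexity of Chance-Constrained Optimization via Minkowski Functionals: Lower Bounds and a Nearly Matching Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang, Shanbhag, Lagoa, and Bardakci minimize a convex function subject to $\mathbb P\{|\zeta^\top x|\le1\}\ge1-\epsilon$, with $\zeta$ uniform on a symmetric convex body in $\mathbb R^n$, by sampling points together with their Minkowski functionals. They reach a mean squared Yosida residual $\delta$ with $\mathcal O(\delta^{-(6a+1)})$ samples, where $a>1$. We determine how far this can be improved for fixed $\epsilon$, well-conditioned instances, large $n$, and $e^{-cn}\le\delta\le c$, where $c>0$ is a constant. (i) Up to one logarithmic factor, the optimal number of samples is $\min\{n\delta^{-3/2},n^2\delta^{-1}\}$, whereas with plain scenarios it is $n\delta^{-3/2}$. The upper bounds also cover symmetric log-concave densities. (ii) An algorithm that receives no samples, but evaluates the Minkowski functional exactly at adaptively chosen points, needs $\Omega(n^2\delta^{-1}/\log^2(n/\delta))$ evaluations.**

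## I. INTRODUCTION

We consider the chance-constrained problem

$$\min_{x\in\mathcal X}\ \{f(x)\mid \mathbb P\{|\zeta^\top x|\le1\}\ge1-\epsilon\},\tag{CCOPT}$$

where $f$ and $\mathcal X\subset\mathbb R^n$ are convex, $\epsilon\in(0,1)$, and $\zeta$ has a symmetric log-concave density. This is a convex program [2], [3]. Three lines of work bear on its complexity.

(i) *Minkowski-functional methods* write the probability as the expectation of a continuous integrand. Building on [4], Zhang et al. [1] recast (CCOPT) as a monotone inclusion. For uniform densities they reach a mean squared Yosida residual $\delta$ with $\mathcal O(\delta^{-(6a+1)})$ samples, for any $a>1$. The second moment of their integrand can be exponential in $n$.

(ii) *Smoothing and conditioning* are the usual remedies for a discontinuous integrand. Kernel smoothing of chance constraints is studied in [5], and cube-root rates for discontinuous criteria are classical [6]. Conditional Monte Carlo [7] and the spherical-radial decomposition [8] give gradient formulas by integrating out one variable.

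(iii) *Oracle complexity* is nearly settled for the residuals of smooth stochastic saddle problems with generic unbiased noise [9]. Those lower bounds do not transfer to (CCOPT), where one convex body determines both the constraint and the noise. For convex bodies, lower bounds are known for volume estimation [10], [11], linear optimization [12], and rounding [13].

**Gap.** We know of no lower bound for the oracle of [1], and of no result that says when its Minkowski functionals are worth more than plain samples of $\zeta$.

We answer both questions for fixed $\epsilon$ and well-conditioned instances (Assumption 1). The lower bounds require large $n$ and $e^{-cn}\le\delta\le c$.

(I) Every algorithm that uses the sampling oracle of [1] needs $\Omega(\min\{n\delta^{-3/2},n^2\delta^{-1}\})$ calls. With plain scenarios it needs $\Omega(n\delta^{-3/2})$. Both bounds hold for uniform densities and a strongly convex quadratic objective.

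(II) One scheme attains both bounds up to a factor $\log(n/\delta)$, for all well-conditioned symmetric log-concave densities. Up to that factor, the Minkowski functional therefore gains nothing when $\delta\ge n^{-2}$, and saves a factor $1/(n\sqrt\delta)$ when $\delta<n^{-2}$.

(III) Without samples, $\Omega(n^2\delta^{-1}/\log^2(n/\delta))$ adaptive evaluations of the Minkowski functional are necessary.

Section II defines the oracles and proves two regularity lemmas. Sections III, IV, and V prove (I), (II), and (III), respectively, and Section VI lists what remains open.

## II. PRELIMINARIES

### A. Background

Let $F(x)\triangleq\mathbb P\{|\zeta^\top x|\le1\}$ and $h\triangleq 1/F-1/(1-\epsilon)$. For symmetric log-concave $\zeta$, the function $h$ is convex on $\mathbb R^n$ [2, Lemma 6.2]. As in [1], put $z=(x,\lambda)$ and

$$T(z)\triangleq\{\nabla f(x)+\lambda\partial h(x)+\mathcal N_{\mathcal X}(x)\}\times\{-h(x)+\mathcal N_{\mathbb R_+}(\lambda)\}.$$

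This operator is maximal monotone. Fix $\alpha>0$, and let $J_\alpha\triangleq(I+\alpha T)^{-1}$ and $T_\alpha\triangleq(I-J_\alpha)/\alpha$. We use the standard facts [14]

$$T_\alpha(z)\in T(J_\alpha z),\qquad \|T_\alpha(z)\|\le\operatorname{dist}(0,T(z)).\tag{1}$$

**Assumption 1.** *We have $n\ge2$. The density $p$ of $\zeta$ is symmetric and log-concave, and $D^{-1}I\preceq\mathbb E[\zeta\zeta^\top]\preceq DI$. The set $\mathcal X$ is closed, convex, and contained in $\{\|x\|\le D\}$. On $\mathcal X$, $f$ is convex, $\|\nabla f\|\le D$, and $\nabla f$ is $D$-Lipschitz. Some $\hat x\in\mathcal X$ has $h(\hat x)\le-1/D$.*

The letters $c,C$ denote positive constants that depend only on $\epsilon,\alpha,D$ and may change from line to line.

**Definition 1 (Accuracy).** *An algorithm knows $f,\mathcal X,\epsilon,\alpha,D$, may randomize, and learns about $p$ through at most $N$ oracle calls. It is $\delta$-accurate on a class if its output satisfies $\mathbb E\|T_\alpha(z)\|^2\le\delta$ on every instance of the class.* □

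**Definition 2 (Oracles).**

- *(S) The scenario oracle returns an independent copy of $\zeta$.*
- *(M) The Minkowski oracle returns an independent copy of $(\zeta,R)$. Here $R=\|\zeta\|_{\mathcal S(\tau)}$ is the Minkowski functional of $\mathcal S(\tau)=\{p\ge\tau\}$, and $\tau$ is uniform on $(0,p(\zeta))$. If $\zeta$ is uniform on $\mathcal K$, then $R=\|\zeta\|_{\mathcal K}$.*
- *(A) For $\zeta$ uniform on $\mathcal K$, the adaptive oracle returns $\|y\|_{\mathcal K}$ at any requested point $y$.* □

Given $\tau$, the vector $\zeta$ is uniform on $\mathcal S(\tau)$. Hence $R$ has density $nr^{n-1}$ on $(0,1)$ and is independent of $\theta\triangleq\zeta/R$. In the uniform case, the law of $\theta$ is called the *cone measure* of $\mathcal K$.

In that case, [1] draws $\xi$ with density proportional to $e^{-\|\xi\|_{\mathcal K}^2/2}$ and uses the integrand

$$\tilde F(x,\xi)=2^{n/2}\exp\big(-\max\{|\xi^\top x|^2,\|\xi\|_{\mathcal K}^2\}+\|\xi\|_{\mathcal K}^2/2\big).$$

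Such a $\xi$ is $\theta$ times an independent $\chi_n$ variable, and this variable equals $\|\xi\|_{\mathcal K}$. One call to (M) thus supplies $\xi$ and the entire function $\tilde F(\bullet,\xi)$.

### B. Regularity and an error bound

Every isotropic log-concave density $g$ on $\mathbb R^2$ satisfies

$$g(y)\le Ce^{-c\|y\|}\tag{2}$$

with absolute constants (see [15]). Under Assumption 1, (2) therefore holds for all orthogonal projections of $\zeta$ onto planes.

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) On $\{\|x\|\le2D\}$ we have $F\ge c$, and $F$ and $h$ are $C$-Lipschitz. For all $x\neq0$ and $r\in[\frac12,2]$, we have $F(x)\le C/\|x\|$ and $|F(rx)-F(x)|\le C|r-1|$.*

*(b) If $\|x\|\le D$, $F(x)\le1-\epsilon/2$, and $|r-1|\le c$, then $F$ is differentiable at $rx$, and*

$$-x^\top\nabla F(rx)\ge c,\qquad\|\nabla F(rx)-\nabla F(x)\|\le C|r-1|.$$

*Proof.* For orthonormal $e,u$, let $g(t,v)$ be the density of $(e^\top\zeta,u^\top\zeta)$ and $g_e$ that of $e^\top\zeta$. Let $M_e(t)\triangleq\int_{e^\top\zeta=t}\zeta\,p(\zeta)\,d\zeta$, and define $t_e\in[c,C]$ by $\mathbb P\{|e^\top\zeta|>t_e\}=\epsilon/4$.

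Since $g_e\le C$, we have $\mathbb P\{e^\top\zeta\ge t_e+c\}\ge\epsilon/16$. By (2), there is then a point $(t_1,v_1)$ of norm at most $C$ with $t_1\ge t_e+c$ and $g(t_1,v_1)\ge c$. The same argument, with unimodality, gives $g_e\ge c$ on $[0,t_e]$.

Thus $F\ge c$ on the ball of radius $3D$. The convex function $h$ is bounded there, so it is $C$-Lipschitz on the ball of radius $2D$, and so is $F$. The rest of (a) follows from $g_e(t)\le Ce^{-c|t|}$.

For $t,t'\in[0,t_e]$, write $t'=(1-\mu)t\pm\mu t_1$ with $\mu\in[0,1)$ and $\mu\le C|t'-t|$. Symmetry, log-concavity, and $g\le C$ give

$$g(t',(1-\mu)v\pm\mu v_1)\ge g(t,v)^{1-\mu}g(t_1,v_1)^\mu\ge e^{-C\mu}g(t,v).$$

For $\phi(v)\in\{1,v_+,v_-\}$, a change of variables and (2) yield $\int\phi\,g(t',\cdot)\ge\int\phi\,g(t,\cdot)-C\mu$. Exchanging $t$ and $t'$ shows that $g_e$ and $u^\top M_e$ are $C$-Lipschitz on $[0,t_e]$. Since $e^\top M_e=tg_e$ and $u\perp e$ is arbitrary, $M_e$ is bounded by $C$ and $C$-Lipschitz there.

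For $0<t\le t_e$, the line $\{t\}\times\mathbb R$ meets the interior of the support of $g$, so $g$ is continuous at almost all of its points. By dominated convergence, $F$ has partial derivatives at $e/t$ along $e$ and along each $u\perp e$, and they are the components of $-2tM_e(t)$. Since $1/F$ is convex, $F$ is differentiable there, with $\nabla F(e/t)=-2tM_e(t)$. In (b) we have $x=e/t$ with $1/D\le t\le t_e-c$, and both estimates follow. □

All our lower bounds use the following instances.

**Definition 3 (Projection instance).** *The vector $\zeta$ is uniform on a symmetric convex body, with covariance between $D_1^{-1}I$ and $D_1I$. The objective is $f(x)=\frac12\|x-be_1\|^2$, and $\mathcal X=\{\|x\|\le b\}$. The constant $b\ge2$ is chosen by Lemma 1(a) so that $F(x)\le(1-\epsilon)/2$ whenever $\|x\|\ge b/2$.* □

Here $D_1=D_1(\epsilon)$ is large enough to cover the bodies constructed below, whose covariances do not depend on $b$. These instances satisfy Assumption 1 with $\hat x=0$ and some $D=D_0(\epsilon)$. The solution $x^*$ is the projection of $be_1$ onto $\{h\le0\}$.

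**Lemma 2.** *In a projection instance, $\|x-x^*\|\le C\|T_\alpha(x,\lambda)\|$ for all $(x,\lambda)$.*

*Proof.* Let $v=(v_x,v_\lambda)=T_\alpha(x,\lambda)$ and $(x',\lambda')=J_\alpha(x,\lambda)$. Since $\|x-x'\|\le\alpha\|v\|$ and $x'\in\mathcal X$, it suffices to bound $\|x'-x^*\|$ when $\|v\|\le c$.

By (1), $h(x')\le\|v\|$, so $\|x'\|<b/2$ and $v_x\in x'-be_1+\lambda'\partial h(x')$. This forces $\lambda'>0$, and hence $h(x')=-v_\lambda$. Lemma 1(b) now gives

$$be_1+v_x=x'-\mu\nabla F(x')\quad\text{with }0<\mu\le C.$$

It also gives an $r$ with $|r-1|\le C\|v\|$ and $h(rx')=0$. The point $rx'$ is the projection onto $\{h\le0\}$ of $rx'-\mu\nabla F(rx')$, which lies within $C\|v\|$ of $be_1$. Projections are nonexpansive, so $\|rx'-x^*\|\le C\|v\|$. □

## III. LOWER BOUNDS FOR THE SAMPLING ORACLES

The solution depends on the barycenter of one hyperplane section of $\mathcal K$. We move this barycenter by perturbing $\mathcal K$ inside a thin slab, which few samples visit. The difficulty is that (M) reveals exact boundary points, from which the perturbation could be read off. We mask it with a random body in additional coordinates.

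### A. A masking body

The idea of cutting a body by a Poisson process, so that its samples look independent and rotation invariant, is due to Eldan [10]. We need a version for boundary points and for exponentially many samples.

**Lemma 3.** *There is a random symmetric convex body $\mathcal L\subset\mathbb R^m$ with the following properties as $m\to\infty$.*

*(a) With probability $1-o(1)$, its covariance lies between $I/(2m)$ and $2I/m$.*

*(b) Given $\mathcal L$, draw $N\le e^{m/20}$ independent points from its cone measure. Their joint law, averaged over $\mathcal L$, is within total variation $o(1)$ of that of $N$ independent copies of $G^{1/m}u$. Here $u$ is uniform on the unit sphere, and $G$ is independent of $u$ with density $se^{-s}$ on $(0,\infty)$.*

*Proof.* Let $\Pi$ be a Poisson process on $\mathbb R^m\times(0,\infty)$ with intensity $\nu=\gamma\otimes ds/\int|v_1|^m d\gamma$, where $\gamma$ is the standard Gaussian measure. Set

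$$\mathcal L\triangleq\{y\mid |v^\top y|^m\le s\ \text{ for all }(v,s)\in\Pi\}.$$

For unit $u$, the set $\{s\le H|v^\top u|^m\}$ has $\nu$-measure $H$. Hence $E(u)\triangleq\|u\|_{\mathcal L}^{-m}$ is a standard exponential variable. In particular, $\mathcal L$ almost surely has nonempty interior and finite volume, so it is a convex body.

The truncation $\bar E(u)\triangleq\min\{E(u),m\}$ depends only on the points of $\Pi$ in $A(u)\triangleq\{s\le m|v^\top u|^m\}$. We have

$$\min\{|v^\top u|,|v^\top u'|\}\le\max_\pm|v^\top(u\pm u')/2|.\tag{3}$$

So $|u^\top u'|\le\frac12$ implies $\nu(A(u)\cap A(u'))\le2m(3/4)^{m/2}$. Independent uniform directions violate this condition with probability at most $2e^{-m/8}$. For such directions, $\mathbb E\,\nu(A(u)\cap A(u'))\le4me^{-m/8}$.

Take independent uniform directions $u_1,\dots,u_J$ and independent copies $\Pi_1,\dots,\Pi_J$ of the process. Realize $\Pi$ as $\Pi_j$ on $A(u_j)\setminus\bigcup_{i<j}A(u_i)$. Then $\Pi$ and $\Pi_j$ agree on $A(u_j)$ for every $j$, unless some $\Pi_j$ has a point in $A(u_i)\cap A(u_j)$ with $i\ne j$. Consequently, the pairs $(u_j,\bar E(u_j))$ coincide with independent copies except with probability

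$$4J^2me^{-m/8}.\tag{4}$$

(a) Integrals below are over the uniform probability measure on the sphere. For $|\phi|\le1$ and $k\in[1,2]$, (4) with $J=2$ gives $\operatorname{Var}\int\bar E^k\phi\le Cm^5e^{-m/8}$. Also $\mathbb E\int(E^k-\bar E^k)\le Cm^2e^{-m}$. So with probability $1-o(1)$, the numbers $\int\bar E$ and $\int E$ are within $m^{-3}$ of $1$, and $\int E^{1+2/m}uu^\top$ is entrywise within $m^{-3}$ of $\Gamma(2+2/m)I/m$. The covariance of $\mathcal L$ equals $\frac m{m+2}\int E^{1+2/m}uu^\top/\int E$, which proves (a).

(b) The cone measure is the law of $E(u)^{1/m}u$ when $u$ has density $E/\int E$. Draw uniform directions, accept each with probability $\bar E(u)/m$, and return $\bar E(u)^{1/m}u$ for the first $N$ accepted ones.

Given $\mathcal L$ with $\int\bar E\ge\frac12$, the outputs are independent. Each is within total variation $2\int E\mathbf 1_{\{E>m\}}$ of the cone measure, and this bound has mean $2(m+1)e^{-m}$. By Markov's inequality, $J=m^2N$ trials suffice with probability $1-o(1)$.

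Applied to the independent copies, the same procedure produces copies of $G^{1/m}u$, with errors of the same order. By (4), the total error is at most $4m^5N^2e^{-m/8}+CNme^{-m}+o(1)=o(1)$. □

### B. The hard instances

Let $n$ be large, $d=\lfloor n/10\rfloor$, and $m=n-d-1$. Write points as $(q,y)$, with $q=(t,s)\in\mathbb R\times\mathbb R^d$ and $y\in\mathbb R^m$. Fix a small width $w$ and an amplitude $0<\eta\le c_0w$, where $c_0$ is a small absolute constant.

For $t_0>w$, let $\mathcal I=\{t\mid ||t|-t_0|\le w\}$. Let $\kappa$ be the even $C^{1,1}$ function with $\kappa(0)=0$ and $\kappa''=w^{-1}\mathbf 1_{\mathcal I}$, so that $|\kappa'|\le2$. Define the probability densities

$$g(t)\propto(1-t^2/d)_+^d\,e^{-\kappa(t)},\qquad\pi(s)\propto(1-\|s\|^2/d)_+^d.$$

Uniformly in $t_0$ and $w$, the density $g$ is $C$-Lipschitz, is at most $Ce^{-t^2}$, and is bounded below on each fixed interval when $d$ is large. By continuity, we may choose $t_0\in[c,C]$ with $\int_{-t_0}^{t_0}g=1-\epsilon$. The covariance of $\pi$ is $\frac d{3d+2}I$.

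Fix a smooth $\psi_0:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Let $\psi$ be odd, with $\psi(t)=\psi_0((t-t_0)/w)$ for $t>0$. For a unit vector $a\in\mathbb R^d$, and also for $a=0$, put

$$\Delta_a(q)\triangleq\eta\,\psi(t)\tanh(a^\top s),\qquad p_a(q)\triangleq g(t)\pi(s)(1+\Delta_a(q)).$$

Each $p_a$ is an even probability density with $t$-marginal $g$. With $\sigma^2=m/\int p_0^{1+2/m}$ and $\rho_a=\sigma p_a^{1/m}$, define

$$\mathcal K_a\triangleq\{(q,y)\mid q\in\operatorname{supp}p_0,\ \|y\|_{\mathcal L}\le\rho_a(q)\}.$$

For every $\mathcal L$, the uniform law on $\mathcal K_a$ has $q$-marginal exactly $p_a$.

**Lemma 4.** *The set $\mathcal K_a$ is a symmetric convex body. On the event of Lemma 3(a), its covariance lies between $cI$ and $CI$, with absolute constants.*

*Proof.* Up to an additive constant, $-\log p_a=W+V$, where

$$W=-d\log(1-t^2/d)-d\log(1-\|s\|^2/d),\qquad V=\kappa-\log(1+\Delta_a).$$

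We have $\nabla^2W\succeq2I$. The function $e^{-W/(2d)}$ is a geometric mean of two concave functions, so also $\nabla^2W\succeq\nabla W\nabla W^\top/(2d)$.

The function $\Delta_a$ vanishes unless $t\in\mathcal I$. There $|\partial_{tt}\Delta_a|\le Cc_0/w$, which is absorbed by $\kappa''=1/w$. Its gradient and its other Hessian blocks have norm at most $Cc_0$. For small $c_0$, it follows that $\|\nabla V\|\le3$ and $\nabla^2V\succeq-\frac12I$ almost everywhere. Since $m\ge\max\{8d,36\}$,

$$\nabla^2(W+V)\succeq\tfrac12I+\tfrac1{4d}\nabla W\nabla W^\top\succeq\tfrac1m\nabla(W+V)\nabla(W+V)^\top.$$

Thus $\rho_a$ is concave on its support, and $\mathcal K_a$ is convex.

The blocks $q$ and $y$ are uncorrelated. The covariance of $q$ is comparable to $I$, because $p_a/p_0\in[\frac12,\frac32]$. The covariance of $y$ is that of $\mathcal L$ times $\sigma^2\int p_a^{1+2/m}$, and this factor is comparable to $m$. □

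**Lemma 5.** *On the event of Lemma 3(a), and for unit $a$, the projection instance of $\mathcal K_a$ has solution $x_a^*=(x_1,\gamma a,0)$. The numbers $x_1,\gamma$ depend on neither $a$ nor $\mathcal L$, and $|\gamma|\ge c\eta$.*

*Proof.* The solution is unique. The instance is invariant under $y\mapsto-y$ and under orthogonal maps of $s$ that fix $a$, so the solution has the stated form.

Let $\pi_1$ be the one-dimensional marginal of $\pi$, and let $\ell(t,v)=g(t)(1+\eta\psi(t)\tanh v)$. For $x_1>0$,

$$H(x_1,\gamma)\triangleq F(x_1,\gamma a,0)=1-2\int\pi_1(v)\int_{(1-\gamma v)/x_1}^\infty\ell(t,v)\,dt\,dv,$$

which involves neither $a$ nor $\mathcal L$. The solution has $x_1>0$, since $0$ is interior to the feasible set. It satisfies $H=1-\epsilon$ and $(x_1-b,\gamma)=\mu\nabla H$. Here $\mu\ge c$, because $b-x_1\ge b/2$ and $\|\nabla H\|\le C$.

Suppose $|\gamma|\le c'\eta$ for a small constant $c'$. By Lemma 1(a), $H(x_1,0)=\int_{|t|\le1/x_1}g$ is within $C|\gamma|$ of $1-\epsilon$. As $g\ge c$ on $\mathcal I$, this gives $|1/x_1-t_0|\le w/2$, so $\psi(1/x_1)=1$. Since $\eta\le c_0w$, the function $\ell$ is $C$-Lipschitz in $t$. Therefore

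$$|\partial_\gamma H|=\frac2{x_1}\left|\int v\,\ell\Big(\frac{1-\gamma v}{x_1},v\Big)\pi_1(v)\,dv\right|\ge c\eta\int v\tanh(v)\,\pi_1(v)\,dv-C|\gamma|.$$

The last integral is at least $c$, because $\pi_1\le C$. For small $c'$ we obtain $|\gamma|=\mu|\partial_\gamma H|\ge c\eta$, with $c$ independent of $c'$. This is a contradiction once $c'<c$. □

### C. Analysis of information

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $\alpha>0$. There are $c,n_0>0$ such that the following holds for $n\ge n_0$ and $e^{-cn}\le\delta\le c$. An algorithm that is $\delta$-accurate on projection instances needs*

$$N\ge c\,n\delta^{-3/2}\ \text{ calls to (S)},\qquad N\ge c\min\{n\delta^{-3/2},\,n^2\delta^{-1}\}\ \text{ calls to (M)}.$$

*Proof.* We may assume $N\le e^{m/20}$, since otherwise both bounds hold. Take $\eta=C_1\sqrt\delta$ with $C_1$ large. Take $w=\eta/c_0$ for (S), and $w=\max\{\eta/c_0,1/n\}$ for (M).

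Draw $a$ uniformly from a $\frac12$-separated set of at least $e^{cn}$ unit vectors, independently of $\mathcal L$. By Lemma 5, the solutions $x_a^*$ are $c\eta$-separated. Decode the output by choosing the nearest $x_a^*$. By Lemma 2 and Markov's inequality, this recovers $a$ with probability at least $0.9-o(1)$.

We next compute the law of a reply. Let $\mu_{\mathcal L}$ be the cone measure of $\mathcal L$. In the coordinates $y=l\omega$ with $\omega\in\partial\mathcal L$, Lebesgue measure is $m\operatorname{vol}(\mathcal L)\,l^{m-1}dl\,d\mu_{\mathcal L}$. The map $(r,q)\mapsto(rq,r\rho_a(q))$ has Jacobian $r^{d+1}(\rho_a-q^\top\nabla\rho_a)$. Hence, in the coordinates $\zeta=r(q,\rho_a(q)\omega)$, the uniform law on $\mathcal K_a$ is

$$nr^{n-1}dr\ \tilde p_a(q)\,dq\ d\mu_{\mathcal L}(\omega),\qquad\tilde p_a\triangleq\frac{mp_a-q^\top\nabla p_a}{n}.$$

A reply of (M) can therefore be generated from $(q,\rho_a(q)\omega)$, where $q\sim\tilde p_a$ and $\omega\sim\mu_{\mathcal L}$ are independent. For (S), take $q\sim p_a$ instead, and multiply the second block by an independent variable with density $mr^{m-1}$ on $(0,1)$.

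By Lemma 3(b), replacing the $N$ vectors $\omega$ with independent copies of $G^{1/m}u$ changes the success probability by $o(1)$. The data are then equivalent to $N$ independent copies of $(q,u,(1+\Delta_a(q))G)$. Call the law of this triple $P_a$.

Since $p_0$ is even and log-concave, $q^\top\nabla p_0\le0$, so $\tilde p_0\ge mp_0/n$. Moreover, $\tilde p_a-\tilde p_0=\tilde p_0\Delta_a-p_0\,q^\top\nabla\Delta_a/n$ and $|q^\top\nabla\Delta_a|\le C\eta/w$. Thus

$$\Big|\frac{p_a}{p_0}-1\Big|\le\eta\mathbf 1_{\mathcal I}(t),\qquad\Big|\frac{\tilde p_a}{\tilde p_0}-1\Big|\le C\eta\Big(1+\frac1{nw}\Big)\mathbf 1_{\mathcal I}(t).\tag{5}$$

The $t$-marginal of $\tilde p_0$ is $((n-1)g-tg')/n$. So $\{t\in\mathcal I\}$ has probability at most $Cw$ under both $p_0$ and $\tilde p_0$.

For $|\Delta|\le\frac12$, the Kullback–Leibler divergence of $(1+\Delta)G$ from $G$ is $2(\Delta-\log(1+\Delta))\le2\Delta^2$. Apply the chain rule, and bound the divergence of $q$ by the $\chi^2$-divergence using (5). Since $nw\ge1$ for (M), both oracles give

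$$\mathrm{KL}(P_a\|P_0)\le C\eta^2w.$$

The mutual information between $a$ and the data is thus at most $CN\eta^2w$. Fano's inequality gives $N\ge cn/(\eta^2w)$, and substituting the two choices of $w$ proves the theorem. □

**Remark 1.** *The proof uses only $\mathbb E\|x-x^*\|^2\le C\delta$. In a projection instance, $\frac12\|x-x^*\|^2\le f(x)-f(x^*)+\lambda^*h(x)$, with optimal multiplier $\lambda^*\le C$. The same lower bounds therefore hold for $\delta$-global minimizers, defined by $\mathbb E[(f(x)-f(x^*))_++h(x)_+]\le\delta$. This also applies to Theorem 3 below.*

## IV. A NEARLY MATCHING SCHEME

### A. Penalty framework

The term $1/(nw)$ in (5) suggests that (M) resolves features thinner than $1/n$. To exploit this, we smooth the indicator as in [5] and then integrate out the radius as in [7], [8].

Let $w$ be small, and let $U$ be an independent variable with the symmetric triangular density $k_0$ on $[1-w,1+w]$. For (S), put $R=1$. For both oracles, put $Y=\zeta/R$ and $\phi(s)\triangleq\mathbb P\{U/R\ge|s|\}$, which is a known function. Given $N$ replies, define

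$$\hat F(x)\triangleq\frac1N\sum_{i=1}^N\phi(Y_i^\top x),\qquad\Phi(x)\triangleq f(x)+\frac{(1-\epsilon-\hat F(x))_+^2}{2w}.$$

Since $R$ and $Y$ are independent, $\mathbb E\hat F(x)=F_w(x)\triangleq\mathbb EF(x/U)$.

The density of $U/R$ is $k(s)=\mathbb E[Rk_0(Rs)]$. It is bounded by $1/w$, is $w^{-2}$-Lipschitz, and satisfies $sk(s)\le2/w$. For (M), the variable $1/R$ has density $ns^{-n-1}$ on $(1,\infty)$, so conditioning on $U$ also gives $sk(s)\le n$. Hence

$$sk(s)\le B,\qquad B\triangleq\begin{cases}2/w&\text{for (S)},\\ \min\{n,2/w\}&\text{for (M)}.\end{cases}\tag{6}$$

With $Q\triangleq\frac1N\sum_i\|Y_i\|^2$, the gradient of $\Phi$ is Lipschitz with constant $L\triangleq D+2Q/w^3$.

**Algorithm 1** Radially smoothed penalty scheme

1. Make $N$ oracle calls and choose any $x\in\mathcal X$.
2. Compute $x^+=\Pi_{\mathcal X}[x-\nabla\Phi(x)/L]$.
3. If $L\|x^+-x\|>w$, set $x:=x^+$ and go to step 2.
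4. Return $z=(x^+,(1-\epsilon)^2\mu)$, where $\mu=(1-\epsilon-\hat F(x^+))_+/w$.

### B. Analysis of moments

**Lemma 6.** *Suppose Assumption 1 holds, $w\le c$, and $N\ge CnBw^{-2}\log(n/w)$. With probability at least $1-w^4$, every $x\in\mathcal X$ satisfies $|\hat F(x)-F(x)|\le Cw$, and every $x\in\mathcal X$ with $F(x)\le1-\epsilon/2$ satisfies $\|\nabla\hat F(x)-\nabla F(x)\|\le Cw$.*

*Proof.* By Lemma 1, both estimates hold with $F_w$ in place of $\hat F$. It remains to compare $\hat F$ with $F_w$.

Fix $x\ne0$ and a unit vector $u$, and let $Z=\phi'(Y^\top x)\,u^\top Y$. The formula for $k$ and (6) give

$$|Z|=\mathbb E\big[k_0(|\zeta^\top x|)\,|u^\top\zeta|\ \big|\ Y\big],\qquad|Z|\le B\frac{|u^\top Y|}{|x^\top Y|}=B\frac{|u^\top\zeta|}{|x^\top\zeta|}.$$

The density $k_0$ vanishes below $\frac12$. Using (2) in a plane that contains $x$ and $u$, we obtain for every integer $j\ge2$

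$$\begin{aligned}\mathbb E|Z|^j&\le(2B)^{j-1}\,\mathbb E\big[k_0(|\zeta^\top x|)|u^\top\zeta|^j\big]\\&\le j!\,C^jB^{j-1}\int k_0(\|x\||t|)e^{-c|t|}dt\le j!\,C^jB^{j-1}.\end{aligned}$$

In the last step, the integral is at most $2\|x\|^{-1}e^{-c/(2\|x\|)}\le C$. Bernstein's inequality now gives

$$\mathbb P\{|u^\top(\nabla\hat F(x)-\nabla F_w(x))|>w\}\le2e^{-cNw^2/B}.$$

Hoeffding's inequality gives the same bound for $\hat F(x)-F_w(x)$.

Since $\mathbb ER^2\ge\frac12$, we have $\mathbb EQ\le2Dn$. So with probability at least $1-w^4/2$, the maps $\hat F,F_w$ and their gradients are $Cnw^{-6}$-Lipschitz. A union bound over a $(w^7/n)$-net of $\mathcal X$ and a $\frac12$-net of the unit sphere completes the proof. □

**Theorem 2.** *Suppose Assumption 1 holds and $0<\delta\le\frac12$. With $w=c\sqrt\delta$ and $N$ as in Lemma 6, Algorithm 1 is $\delta$-accurate using*

$$Cn\delta^{-3/2}\log(n/\delta)\ \text{ calls to (S)},\quad\text{or}\quad C\min\{n\delta^{-3/2},n^2\delta^{-1}\}\log(n/\delta)\ \text{ calls to (M)}.$$

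*Its expected number of iterations is polynomial in $n$ and $1/\delta$.*

*Proof.* Each nonfinal step lowers $\Phi$ by at least $w^2/(2L)$, and $\Phi$ varies by at most $C/w$ on $\mathcal X$. So there are at most $CL/w^3$ steps. Write $(x,\lambda)$ for the output. By the stopping rule, some $\nu\in\mathcal N_{\mathcal X}(x)$ satisfies

$$\|\nabla f(x)-\mu\nabla\hat F(x)+\nu\|\le2w.\tag{7}$$

Consider first the event of Lemma 6. If $\mu=0$, then $\lambda=0$ and $h(x)\le Cw$, so $\operatorname{dist}(0,T(z))\le Cw$.

If $\mu>0$, then $F(x)\le1-\epsilon+Cw$. Hence the gradient estimate applies and $h(x)\ge-Cw$. Convexity of $h$ gives

$$-\nabla F(x)^\top(x-\hat x)\ge F(x)^2(h(x)-h(\hat x))\ge c.$$

Pair the vector in (7) with $x-\hat x$ and use $\nu^\top(x-\hat x)\ge0$. This gives $\mu(c-Cw)\le C$, so $\mu\le C$. Therefore $|F(x)-(1-\epsilon)|\le Cw$. It follows that $|h(x)|\le Cw$ and $\|\lambda\nabla h(x)+\mu\nabla\hat F(x)\|\le Cw$, so again $\operatorname{dist}(0,T(z))\le Cw$.

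Outside the event of Lemma 6, the bound $\lambda\le1/w$ and Lemma 1(a) give $\operatorname{dist}(0,T(z))\le C/w$. By (1),

$$\mathbb E\|T_\alpha(z)\|^2\le Cw^2+w^4\cdot Cw^{-2}\le\delta.\qquad\square$$

## V. A LOWER BOUND FOR ADAPTIVE EVALUATIONS

Theorem 1 of [1] also allows $\|\xi\|_{\mathcal K}$ to be evaluated at points drawn from a density of the user's choice. The oracle (A) covers such evaluations, as well as Markov chains driven by them.

Notation in this section is local. We assume that $n$ is large and $e^{-cn}\le\delta\le c$. Let $J=\lceil(n/\delta)^{201}\rceil$ and $\beta=(\delta/n)^4$. Take independent standard Gaussian vectors $g_j=(g_{j1},g_j')\in\mathbb R\times\mathbb R^{n-1}$, and set $\mathcal P\triangleq\{y\mid|g_j^\top y|\le1,\ j\le J\}$.

### A. A random polytope

**Lemma 7.** *There are deterministic $Z,r_2>0$ and a rotation-invariant probability measure $\bar\mu$ on the shell $\{r_2/2\le\|y\|\le r_2\}$ with the following property. For each fixed measurable $\phi$ with $|\phi(y)|\le1+\|y\|^2/r_2^2$, with probability at least $1-\beta$,*

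$$\Big|Z^{-1}\int_{\mathcal P}\phi\,dy-\int\phi\,d\bar\mu\Big|\le\beta.$$

*Proof.* Let $\pi(r)=\mathbb P\{|g_{11}|>1/r\}$ and $\Lambda(r)=-J\log(1-\pi(r))$, so that $\mathbb P\{y\in\mathcal P\}=e^{-\Lambda(\|y\|)}$. Define $r_1,r_2$ by $\Lambda(r_1)=1$ and $\Lambda(r_2)=n/100$. Let $\bar\mu$ have density $Z^{-1}e^{-\Lambda(\|y\|)}$ on the shell.

With $\varphi$ the standard normal density, $r\Lambda'=2J\varphi(1/r)/(r(1-\pi))$. The bounds $\pi\le2r\varphi(1/r)$ and $1-\pi\le2\varphi(0)/r$ give

$$r\Lambda'(r)\ge\max\{\Lambda(r)/r^2,\ Je^{-1/(2r^2)}\}.\tag{8}$$

For large $n$ we have $e^{-0.55/r_2^2}\le\pi(r_2)\le n/J$, so $r_2^{-2}\ge200\log n$. By (8), $r_1\ge r_2e^{-1/200}$. Hence $Z\ge ce^{-n/200}\operatorname{vol}\{\|y\|\le r_2\}$.

For $r\ge r_2$, (8) gives $r\Lambda'\ge2n$: use its first term if $r^{-2}\ge200$ and its second term otherwise. Thus $e^{-\Lambda(r)}\le e^{-n/100}(r/r_2)^{-2n}$. The expected contribution to $Z^{-1}\int_{\mathcal P}|\phi|$ from outside the shell is therefore at most $Ce^{-n/200}$.

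For $y,y'$ in the shell, consider the ratio

$$\mathbb P\{y,y'\in\mathcal P\}\big/\big(\mathbb P\{y\in\mathcal P\}\,\mathbb P\{y'\in\mathcal P\}\big).$$

It is always at most $e^{n/100}$. Suppose that $|y^\top y'|\le\frac12\|y\|\|y'\|$, which fails with $\bar\mu\otimes\bar\mu$-probability at most $2e^{-n/8}$. By (3), a given constraint then excludes both points with probability at most $2\pi(\sqrt3r_2/2)\le4(n/J)^{1.2}$. In this case the ratio is at most $\exp(Cn^{1.2}J^{-0.2})$.

Treating $\phi_+$ and $\phi_-$ separately, we find that the contribution of the shell has variance at most $C(n^{1.2}J^{-0.2}+e^{n/100-n/8})$. Its mean is $\int\phi\,d\bar\mu$. The expected total error is thus at most $\beta^2$, and Markov's inequality applies. □

Choose $\sigma$ so that $\bar\mu\{\sigma|y_1|\le1\}=1-\epsilon$. Under $\bar\mu$, the variable $\sqrt n\,y_1/r_2$ is a mixture of marginals of spheres with radii in $[\sqrt n/2,\sqrt n]$. Hence $\sigma$ is comparable to $\sqrt n/r_2$, and $\sigma y_1$ has density at least $c$ on $[0,2]$.

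For $a\in\mathbb R^{n-1}$, define

$$A_a(x_1,x')\triangleq(x_1,x'+x_1a),\qquad\mathcal K_a\triangleq\sigma A_a^{-\top}\mathcal P.$$

Then $\|y\|_{\mathcal K_a}=\sigma^{-1}\max_j|v_j^\top y|$, where $v_j\triangleq A_ag_j$.

### B. Information in the replies

The next argument follows Liu, Peng, Stepin, and Tang [13]. They bound the Fisher information that membership queries carry about a common Gaussian translation, using the product structure of [11]. Here the replies also contain exact real numbers.

Strengthen (A) so that it reveals first the smallest maximizing index $j$ and the sign of $v_j^\top y$, and then the value $v_j^\top y$. Let $a$ be independent of the $g_j$. Let $\mathcal H$ be the $\sigma$-algebra generated by $a$, the algorithm's random seed, all the $g_{j1}$, and the $N$ replies.

**Lemma 8.** *The vector $S\triangleq\sum_jg_{j1}g_j'$ satisfies $\mathbb E\|\mathbb E[S\mid\mathcal H]\|^2\le CN\log^2J$.*

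*Proof.* Condition on $a$, the seed, and the $g_{j1}$, and let $G=(g_j')_{j\le J}$. By induction, the conditional law of $G$ is at every stage a standard Gaussian restricted to a convex subset of an affine subspace. After a complete reply, both the subset and the subspace are products over $j$.

By the Brascamp–Lieb inequality [16], such a law and all its exponential tilts have covariance at most $I$. Its centered unit linear functionals are therefore $1$-subgaussian. Conditioning on an event of probability $p$ thus moves the mean of $G$ by at most $\sqrt{2\log(1/p)}$. So the index and sign move it by at most $2\log(2J)$ in mean square.

The value is an affine function of $G$. If it is nonconstant, standardize it to a variable $Y$ with density $f_Y$. For unit $u$, write $u^\top(G-\mathbb EG)=c_1Y+c_2V$, where $c_1^2+c_2^2\le1$ and $(Y,V)$ is isotropic and log-concave, or else $c_2=0$. By (2), $\mathbb E[V^2\mid Y=y]\le Ce^{-c|y|}/f_Y(y)$. Taking the supremum over $u$ gives

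$$\|\mathbb E[G\mid Y=y]-\mathbb EG\|^2\le y^2+Ce^{-c|y|}/f_Y(y).$$

The right side has mean at most $C$.

Summing these orthogonal martingale increments bounds the conditional mean of $\|\mathbb E[G\mid\mathcal H]\|^2$ by $CN\log J$.

Given $\mathcal H$, the $g_j'$ are independent. So each cross term in $\mathbb E\|\mathbb E[S\mid\mathcal H]\|^2$ equals $\mathbb E[g_{i1}g_{j1}\,g_i'^\top g_j']=0$. The diagonal terms sum to at most $\mathbb E[\max_jg_{j1}^2]\cdot CN\log J\le CN\log^2J$. □

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and $\alpha>0$. There are $c,n_0>0$ such that, for $n\ge n_0$ and $e^{-cn}\le\delta\le c$, an algorithm that uses only (A) and is $\delta$-accurate on projection instances needs*

$$N\ge\frac{c\,n^2}{\delta\log^2(n/\delta)}.$$

*Proof.* Fix $\|a\|\le\frac12$ and put $\tilde x=(1,(1-1/b)a)$. For $\zeta$ uniform on $\mathcal K_a$, let $Q(x)$ be the $(1-\epsilon)$-quantile of $|\zeta^\top x|$. This is the norm with unit ball $\{h\le0\}$.

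Apply Lemma 7 to the functions $1$ and $y_iy_j/r_2^2$. Apply it also to the indicators of the slabs

$$\{y\mid\sigma|y^\top A_a^{-1}x|\le(1\pm C\beta)\|A_a^{-1}x\|\},$$

for the $2n+1$ points $x\in\{\tilde x,\ \tilde x\pm\sqrt\beta e_i\}$. With probability $1-o(1)$, uniformly in $a$, the covariance of $\mathcal K_a$ is comparable to $I$, and $|Q(x)-\|A_a^{-1}x\||\le C\beta$ at all these points.

At $\tilde x$, the function $\|A_a^{-1}\bullet\|$ has value $1+\mathcal O(\|a\|^2)$ and gradient $(1,-a/b)+\mathcal O(\|a\|^2)$. Its Hessian is bounded nearby. By convexity, each coordinate of a subgradient $v\in\partial Q(\tilde x)$ lies between the two corresponding difference quotients. Hence

$$\|v-(1,-a/b)\|\le C(\|a\|^2+\sqrt{n\beta}).$$

The point $x^\circ=\tilde x/Q(\tilde x)$ is the projection of $x^\circ+(b-1)v$ onto $\{h\le0\}$, and $\tilde x+(b-1)(1,-a/b)=be_1$. By nonexpansiveness,

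$$\|x^*-\tilde x\|\le C(\|a\|^2+\delta).\tag{9}$$

Now let $d=n-1$ and $\eta^2=C_1\delta$, and draw $a\sim\mathcal N(0,\eta^2I/d)$. From the output $x=(x_1,x')$, define $\hat a$ as the projection of $x'/(1-1/b)$ onto the ball of radius $2\eta$. Lemma 2 and (9) give

$$\mathbb E\|\hat a-a\|^2\le C(\delta+\eta^4)+o(1)\eta^2\le\eta^2/2,$$

once $C_1$ and $n$ are large and $\delta$ is small.

We finish with the van Trees argument [17]. The gradient in $a$ of the joint log-density of $(a,v_1,\dots,v_J)$ is $S-da/\eta^2$. The estimate $\hat a$ depends only on the $v_j$ and the seed, so integration by parts gives

$$\mathbb E\big[(\hat a-a)^\top(S-da/\eta^2)\big]=d.$$

Since $\hat a-a$ is $\mathcal H$-measurable, $S$ may be replaced here by $\mathbb E[S\mid\mathcal H]$, which is uncorrelated with $a$. The Cauchy–Schwarz inequality and Lemma 8 yield

$$d^2\le\frac{\eta^2}2\Big(CN\log^2J+\frac{d^2}{\eta^2}\Big).$$

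Thus $N\ge cd^2/(\eta^2\log^2J)$, as claimed. □

## VI. CONCLUDING REMARKS

For fixed $\epsilon$, fixed $D\ge D_0(\epsilon)$, large $n$, and $e^{-cn}\le\delta\le c$, the sampling oracle of [1] has complexity $\min\{n\delta^{-3/2},n^2\delta^{-1}\}$, up to a factor $\log(n/\delta)$. The exponent $6a+1$ of [1] can thus be lowered to $1$, and a bound with this exponent that holds throughout the range must carry a factor $n^2$.

We have not removed the logarithmic gap, tracked the dependence on $\epsilon$, or proved lower bounds for $\delta<e^{-cn}$. We also give no matching upper bound for (A). Finally, our lower bounds treat the oracles separately. It remains open whether free samples combined with adaptive evaluations can do better.
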